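\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{center}
\large On the length of algorithms for multiplication of complex $3\times3$ matrices \\
invariant under sign changes and the cyclic shift
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
It is shown that a bilinear algorithm for multiplication of complex $3\times3$ matrices has length at least $24$ if it is invariant under conjugation by the diagonal sign matrices and under the cyclic shift of the tensor factors. These transformations generate a subgroup $Z_2\times Z_2\times Z_3$ of index $12$ in the group $G\cong S_4\times S_3$ for which Burichenko obtained the same bound. For the subgroup $Z_4\times Z_3$ the bound is known to fail. It is also shown that for $G$, and already for its subgroup $A_4\times S_3$, the least length of an invariant algorithm over $\mathbb C$ is exactly $27$.

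({\em MSC classification 68Q25, 15A69, 20C}).
\end{abstract}

{\bf 1. Introduction.} This article deals with algorithms for multiplying $3\times3$ matrices that have a prescribed group of symmetries. Burichenko [1], [2] proved that an algorithm invariant under a certain group $G$ of order $144$ is longer than Laderman's algorithm [3], which has length $23$. Such a result can be strengthened by taking a smaller group or by raising the bound. We do both.

We state the results in the language of tensors. Let $M=M_3(\mathbb C)$, let $e_{ab}$ be the matrix units, and put
$$\mathcal T=\sum_{a,b,c=1}^3 e_{ab}\otimes e_{bc}\otimes e_{ca}.$$
A {\em decomposition} of length $l$ is a multiset of $l$ nonzero tensors $x\otimes y\otimes z$ with sum $\mathcal T$. The group $GL(3,\mathbb C)$ acts on $M^{\otimes3}$ by simultaneous conjugation. Let $A\cong S_4$ be the group of signed permutation matrices of determinant $1$. Let $A'\cong A_4$ be its commutator subgroup and $C\cong Z_2\times Z_2$ its subgroup of diagonal matrices. The transformations
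$$\sigma(x\otimes y\otimes z)=z\otimes x\otimes y,\qquad
\rho(x\otimes y\otimes z)=y^\top\otimes x^\top\otimes z^\top$$
generate a group $B\cong S_3$, and $G=A\times B$ fixes $\mathcal T$. For $X\le G$ let $\ell(X)$ be the least length of an $X$-invariant decomposition. The theorem of [1], [2] says that $\ell(G)\ge24$. Our main result is that an abelian subgroup of order $12$ suffices.
\smallskip

{\bf Theorem 1.} {\em Let $H=C\times\langle\sigma\rangle$. Then $\ell(H)\ge24$.}
\smallskip

This has a coordinate-free form. The isotropy group of $\mathcal T$ is $\Gamma=PGL(3,\mathbb C)^3\rtimes B$, where $(a,b,c)$ takes $x\otimes y\otimes z$ to $axb^{-1}\otimes byc^{-1}\otimes cza^{-1}$; see [4], [5]. Let ${\rm Aut}(\mathcal P)$ be the stabilizer in $\Gamma$ of a decomposition $\mathcal P$.
\smallskip

{\bf Corollary 2.} {\em 1) Let $\mathcal P$ be a decomposition of length $\le23$, and let $g\in{\rm Aut}(\mathcal P)$ have order $3$ and permute the tensor factors nontrivially. Then the centralizer of $g$ in ${\rm Aut}(\mathcal P)$ has no subgroup $Z_2\times Z_2$.

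2) For a $2$-subgroup $X\le A$ we have $\ell(X\times\langle\sigma\rangle)\le23$ if and only if $X$ is cyclic.}
\smallskip

In particular, the theorem of [2] holds for every subgroup of $\Gamma$ isomorphic to $S_4\times S_3$ whose normal subgroup of order $3$ moves the tensor factors. In 1) the centralizer cannot be replaced by the whole group, since Laderman's algorithm has the group $S_4$, with elements of order $3$ moving the factors [6]. The ``if'' part of 2) is the example with group $Z_4\times Z_3$ found by Ballard, Ikenmeyer, Landsberg and Ryder [7, \S2.1].

It was asked in [1, \S1] whether some $G$-invariant decomposition is shorter than the standard one. The answer is negative.
\smallskip

{\bf Theorem 3.} {\em $\ell(A'\times B)=\ell(G)=27$.}
\smallskip

Grochow and Moore [8] gave a decomposition of length $25$ invariant under $A\times\langle\sigma\rangle$. So Theorem 3 fails for this other subgroup of index $2$, and $\ell(H)$ is $24$ or $25$. We do not decide between these two values. Over $\mathbb F_2$, Yang [9] excluded a number of groups containing $\sigma$ by computer search. That method needs a finite field, and $C$ is trivial modulo $2$.

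The proofs use neither a computer nor the classification of orbits in [1]. Two ideas come from [2]: replacing an orbit by others with the same sum, and looking at the part of $\mathcal T$ that symmetric tensors cannot produce (Proposition 7 and Lemma 13 there). The division of a $\sigma$-invariant decomposition into cubes and cyclic triples is as in [7].
\medskip

{\bf 2. The orbits of $H$.} Throughout, $(i,j,k)$ is a cyclic shift of $(1,2,3)$. Put
$$d_i=e_{ii},\quad u_i=e_{jk},\quad v_i=e_{kj},\quad h_i=d_j-d_k,$$
and let $d_i^*,u_i^*,v_i^*$ be the basis dual to $d_i,u_i,v_i$. The eigenspaces of $C$ in $M$ are $M_0=\langle d_1,d_2,d_3\rangle$ and $M_i=\langle u_i,v_i\rangle$. We write $x=x_0+x_1+x_2+x_3$ accordingly, and $p=p^uu_i+p^vv_i$ for $p\in M_i$. The notation $p\parallel q$ means that $p,q$ are nonzero and proportional. From now on the sign $\otimes$ is omitted; thus $c^3$ is a tensor cube.

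An $H$-invariant tensor is determined by its components in $M_0M_0M_0$, $M_0M_iM_i$, $M_1M_2M_3$ and $M_1M_3M_2$. In the last two the factors lie in different spaces, and we write them in any convenient order. The components of $\mathcal T$ are, respectively,
$$\Delta=d_1^3+d_2^3+d_3^3,\quad \Phi_i=d_ju_iv_i+d_kv_iu_i,\quad
\Theta^+=u_1u_2u_3,\quad \Theta^-=v_1v_2v_3.$$
The corresponding components of the sum of an orbit are its {\em contributions} to $\Delta,\Phi_i,\Theta^\pm$. For the orbit of $xyz$ they are, after a rescaling of $x$,
\begin{equation}
\begin{aligned}
\Delta_F&=x_0y_0z_0+y_0z_0x_0+z_0x_0y_0,&
\Theta^+_F&=x_1y_2z_3+y_1z_2x_3+z_1x_2y_3,\\
\Phi_{i,F}&=x_0y_iz_i+y_0z_ix_i+z_0x_iy_i,&
\Theta^-_F&=x_1z_2y_3+y_1x_2z_3+z_1y_2x_3.
\end{aligned}
\end{equation}

{\bf Proposition 4.} {\em Every $H$-orbit of nonzero decomposable tensors has one of the following types. Here $a\in M_0$, a vector with subscript $m$ lies in $M_m$, and contributions not shown are zero.}
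\begin{center}
\begin{tabular}{|c|c|l|}\hline
type & length & contributions\\ \hline
$F$ & 12 & (1)\\
$E_i$ & 6 & (1) with $x,y,z\in M_0+M_i$ (to $\Delta$ and $\Phi_i$ only)\\
$O_i$ & 6 & $ap_jq_j$ to $\Phi_j$, \ $ap_kq_k$ to $\Phi_k$, \ $b_ip_jq_k$ to $\Theta^+$, \ $b_iq_jp_k$ to $\Theta^-$\\
$J$ & 3 & (1) with $x,y,z\in M_0$ (to $\Delta$ only)\\
$L_i$ & 3 & $ap_iq_i$ to $\Phi_i$\\
$T^\pm$ & 3 & one decomposable tensor to $\Theta^\pm$\\
$K$ & 4 & $c_0^3$ to $\Delta$, \ $c_0c_i^2$ to each $\Phi_i$, \ $c_1c_2c_3$ to both $\Theta^\pm$\\
$K_i$ & 2 & $c_0^3$ to $\Delta$, \ $c_0c_i^2$ to $\Phi_i$\\
$K_0$ & 1 & $c_0^3$ to $\Delta$\\ \hline
\end{tabular}
\end{center}

{\bf Proof.} The stabilizer of $xyz$ is the product of its intersections with $C$ and $\langle\sigma\rangle$. Let $g_i\in C$ be the involution whose fixed space is $M_0+M_i$. A tensor fixed by $\sigma$ is a cube $c^3$, and $g_i$ fixes $c^3$ only if it fixes $c$. This gives the last three rows.

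In general, $g_i$ fixes $xyz$ exactly when $x,y,z$ are eigenvectors of $g_i$ and the eigenvalue $-1$ occurs an even number of times. So a stabilizer $\langle g_i\rangle$ gives either $E_i$ or, after a cyclic shift, the tensor $(a+b_i)(p_j+p_k)(q_j+q_k)$, which is $O_i$. A stabilizer $C$ gives $J$, $L_i$ or $T^\pm$, and the trivial one gives $F$. \hfill$\square$
\smallskip

We write $E,O,L,T$ for a type with unspecified index or sign. The letter $K$ alone always means the type of length $4$. Orbits of types $K,K_i,K_0$ are called {\em cubic}.

An $H$-invariant decomposition expresses $\Phi_i$ as a sum of the products $apq$ shown in the table. These are the {\em terms} of $\Phi_i$; some may be zero. We call $a$ the {\em head} of the term, and call the term {\em symmetric} if $pq=qp$. Terms from cubic orbits are symmetric. For $\lambda\in M_0^*$, the {\em $\lambda$-slice} of $\Phi_i$ or $\Delta$ is the result of applying $\lambda$ to the first factor. For example, the trace slice of $\Phi_i$ is $u_iv_i+v_iu_i$.
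\smallskip

{\bf Lemma 5.} {\em Write $u=u_i$, $v=v_i$, and let $c,p,q\in M_i$, $\gamma\in\mathbb C$.

1) $h_i$ lies in the span of the heads of the nonsymmetric terms of $\Phi_i$.

2) If $a,a'\in M_0$ are independent and $auv+a'vu$ is a sum of at most two terms, then these terms are $auv$ and $a'vu$.

3) If $\Phi_i$ is a sum of three terms, one of them symmetric, then the heads of the nonzero terms lie in $\langle d_j,d_k\rangle$.

4) If $uv+vu=\gamma c^2+pq$, then $\gamma c^2=(u+tv)^2/(2t)$ and $pq=-(u-tv)^2/(2t)$ for some $t\ne0$.

5) If $vu=pq+\gamma c^2$, then $p^vq^u=1$. Moreover, either $p\parallel v$ and $\gamma c^2\in\langle v^2\rangle$, or $q\parallel u$ and $\gamma c^2\in\langle u^2\rangle$. The same holds with $u,v$ interchanged.

6) If $\Delta$ is a sum of at most three cubes, then they are $d_1^3,d_2^3,d_3^3$.}
\smallskip

{\bf Proof.} For 1), skew-symmetrize the last two factors. In 2), the slices span $\langle uv,vu\rangle$, whose only elements of rank one are the multiples of $uv$ and of $vu$. Part 6) is proved in the same way.

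In 3), by 2), we may assume that all three terms are nonzero. The span of the heads contains $d_j,d_k$. If it were $M_0$, the symmetric term would give a nonzero square in $\langle uv,vu\rangle$, and there is none.

Finally, the determinants of $uv+vu-\gamma c^2$ and $vu-\gamma c^2$ are $2\gamma c^uc^v-1$ and $\gamma c^uc^v$. Their vanishing gives 4) and 5). \hfill$\square$
\smallskip

Conjugations by diagonal and permutation matrices, and $\rho$, normalize $H$. So they may be applied to an $H$-invariant decomposition. In particular, we may renumber the indices. The map $\rho$ interchanges the types $T^\pm$ and preserves the others. It takes a term $apq$ to $aq^\top p^\top$.

In Sections 3 and 5, $\mathcal P$ is a hypothetical $H$-invariant decomposition of length $\le23$ with as few orbits of types $O$ and $K$ as possible. Then
\begin{equation}
a,b_i,p_j,p_k,q_j,q_k\ne0\ \text{ in each }O_i,\qquad c_1,c_2,c_3\ne0\ \text{ in each }K.
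\end{equation}
Indeed, an $O$-orbit with a zero vector has at most two nonzero contributions, so it can be replaced by at most two orbits of types $L,T$. A $K$-orbit with $c_3=0$, say, can be replaced by cubic orbits of length $\le2$ with the vectors $\epsilon^2c_0+\epsilon^{-1}c_1$ and $\epsilon^2c_0+\epsilon^{-1}c_2$, where $\epsilon^6=1/2$.
\medskip

{\bf 3. Decompositions without a free orbit.}
\smallskip

{\bf Proposition 6.} {\em $\mathcal P$ contains an orbit of type $F$.}
\smallskip

{\bf Proof.} Suppose not. Let $o,\theta,n$ be the numbers of orbits of types $O,T,K$. Let $m_i$ be the total length of the orbits of types $E_i,L_i,K_i$. Call $i$ {\em marked} if there is an orbit $E_i$ or $L_i$.

Only $O$- and $T$-orbits contribute to $\Theta^+-\Theta^-=u_1u_2u_3-v_1v_2v_3$. Each contributes a tensor with a linear factor, while this difference has no such factor. Hence
\begin{equation} o+\theta\ge2. \end{equation}
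Suppose $\Phi_i$ has no term from an $O$-orbit. Then $i$ is marked, by Lemma 5.1. If also $m_i<6$, then $\Phi_i$ has at least two terms from cubic orbits, by Lemma 5.2. So for such $i$
\begin{equation} m_i\ge6,\ 5,\ 3\quad\text{when}\quad n=0,\ n=1,\ n\ge2,\ \text{ respectively.}\end{equation}

{\em Case $o=0$.} By (3) and (4), the only possibility is $\theta=n=2$, $m_1=m_2=m_3=3$, with no further orbits. Then $\Delta$ is a sum of two cubes, contrary to Lemma 5.6.
\smallskip

{\em Case $o=1$.} Let the orbit be $O_3$, with head $a$. Then $\theta\ge1$, and (4) applies to $m_3$. At least one of $1,2$ is marked, since $a$ cannot be parallel to both $h_1$ and $h_2$.

If $n\ge2$, the orbits found so far have length at least $9+8+3+3=23$. So $\Delta$ is again a sum of two cubes.

If $n=1$, then $m_1,m_2\ge2$ by Lemma 5.2. The bound $23$ forces $m_3=5$ and $\{m_1,m_2\}=\{2,3\}$. So each $\Phi_i$ has three terms, one of them from $K$. The head $c_0$ of that term is nonzero, by Lemma 5.2 for the index with $m_i=2$. By Lemma 5.3, $c_0$ lies in all three planes $\langle d_j,d_k\rangle$, which is impossible.

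If $n=0$, then $m_3\ge6$ and $m_1,m_2\ge3$. So $\theta=1$ and $m_1,m_2\le5$. Using $\rho$, assume that the $T$-orbit is $T^-$. Then $p_1q_2b_3=u_1u_2u_3$. Since $v_1v_2v_3-q_1p_2b_3$ is decomposable, $q_1\parallel v_1$ and $p_2\parallel v_2$. Removing the $O$-terms from $\Phi_1$ and $\Phi_2$ leaves
$$(d_2-\alpha a)u_1v_1+d_3v_1u_1,\qquad d_3u_2v_2+(d_1-\beta a)v_2u_2$$
for some scalars $\alpha,\beta$. Each of these is one term, or a sum of two terms one of which is symmetric. By Lemma 5.2, both $d_2-\alpha a$ and $d_1-\beta a$ lie in $\langle d_3\rangle$. This is impossible.
\smallskip

{\em Case $o=2$, equal types.} Let both orbits be $O_3$, with primes marking the second. The other orbits have total length $\le11$. By (4), $m_3+4n\ge6,9,11$ for $n=0,1,2$.

If $1,2$ are unmarked, then $\langle a,a'\rangle=\langle h_1,h_2\rangle$. The trace slices show that each of $\Phi_1,\Phi_2$ has two terms from cubic orbits. This fits only if $n=2$, and then $\Delta$ is a sum of two cubes.

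So we may assume that $1$ is marked. Then $n=\theta=0$ and $m_2\le2$. We have
$$p_1q_2b_3+p_1'q_2'b_3'=u_1u_2u_3,\qquad q_1p_2b_3+q_1'p_2'b_3'=v_1v_2v_3.$$
Thus $b_3,b_3'$ are independent, $q_2\parallel q_2'\parallel u_2$, and $p_2\parallel p_2'\parallel v_2$. So the rest of $\Phi_2$ has the form $d_3u_2v_2+a''v_2u_2$. This is neither zero nor a single symmetric term, a contradiction.
\smallskip

{\em Case $o=2$, different types.} Let the orbits be $O_1$ with head $a$ and $O_2$ with head $a'$. Their joint contributions to $\Phi_1,\Phi_2,\Phi_3$ are $a'p_1q_1$, $ap_2q_2$, $ap_3q_3+a'p_3'q_3'$. Those to $\Theta^+$ and $\Theta^-$ are
\begin{equation} b_1p_2q_3+q_1b_2p_3',\qquad b_1q_2p_3+p_1b_2q_3'.\end{equation}
Take nonzero $\xi_1\in M_1^*$, $\xi_2\in M_2^*$ vanishing at $b_1,b_2$. If $\theta=0$, applying them to $\Theta^\pm$ gives
\begin{equation}
\xi_1(u_1)\xi_2(u_2)\,u_3=\sum_{K\text{-orbits}}\xi_1(c_1)\xi_2(c_2)\,c_3=\xi_1(v_1)\xi_2(v_2)\,v_3.
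\end{equation}
In that case all three expressions vanish, and using $\rho$ we may assume $b_1\parallel v_1$, $b_2\parallel u_2$.

First let at most one index be marked. Then $a,a'$ are traceless, by Lemma 5.1. So the other orbits must supply each trace slice $u_iv_i+v_iu_i$.

If $n=0$, this requires $m_i\ge4$ for all $i$, which is too much. If $n=1$, then $\theta=0$ and each slice is supplied by exactly two terms. By Lemma 5.4 the middle expression in (6) is nonzero, a contradiction.

If $n=2$, denote the vectors of the $K$-orbits by $c,c'$. The remaining orbits have length $\le3$ and must contribute to $\Delta$. So they include no $L$ or $T$, and at most one $K_i$. We may assume there is no $K_2$; then $\xi_2(c_2),\xi_2(c_2')\ne0$ by Lemma 5.4. If $c_3,c_3'$ were independent, (6) would give $c_1\parallel c_1'\parallel v_1$, contrary to Lemma 5.4 for $\Phi_1$. So $c_3\parallel c_3'$, and $\Phi_3$ needs an orbit $K_3$. Now $\Phi_1,\Phi_2$ have three terms each, and Lemma 5.3 gives $c_0,c_0'\in\langle d_3\rangle$. The $d_2^*$-slice of $\Phi_1$ and the $d_1^*$-slice of $\Phi_2$ give $p_1q_1\parallel u_1v_1$ and $p_2q_2\parallel v_2u_2$. Applying $u_1^*u_2^*$ to $\Theta^+$ and $v_1^*v_2^*$ to $\Theta^-$, we get $u_3,v_3\in\langle c_3\rangle$, a contradiction.

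Now let at least two indices be marked. Then $n=\theta=0$, since otherwise $\Delta$ would be a sum of at most two cubes. So the tensors (5) equal $u_1u_2u_3$ and $v_1v_2v_3$. Apply $u_1^*,v_1^*$ to the first and $u_2^*,v_2^*$ to the second. In view of (2), we obtain
$$q_1^uq_1^vq_2^uq_2^v\ne0,\qquad q_3\parallel p_3'\parallel u_3,\qquad p_3\parallel q_3'\parallel v_3.$$
By Lemma 5.2, each of $\Phi_1,\Phi_2$ has at least three terms. So for $i=1,2$ we have $m_i\ge4$, and $m_i\ge5$ if $i$ is marked. It follows that the marked indices are $1,2$, that $m_3=0$, and that one of $m_1,m_2$ is $5$. Lemma 5.2 for $\Phi_3$ gives $a\parallel d_2$, $a'\parallel d_1$. This contradicts Lemma 5.3 for the index with $m_i=5$.
\smallskip

{\em Case $o=3$.} The other orbits have length $\le5$ and supply $\Delta$. So they include no $L,T,K$, and at most two orbits of types $K_1,K_2,K_3$. By Lemma 5.1 the $O$-orbits are not all of one type.

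Let the types be $O_3,O_3,O_1$, with zero, one and two primes respectively. Then $\Phi_3$ forces $a''\parallel h_3$ and two orbits $K_3$. So $\Phi_1$ has two terms, say $ap_1q_1=d_2u_1v_1$ and $a'p_1'q_1'=d_3v_1u_1$. The slices of $\Phi_2$ now give $p_2q_2\parallel p_2''q_2''\parallel v_2u_2$ and $p_2'q_2'\parallel u_2v_2$. Applying $v_2^*$ to $\Theta^+$ gives $b_1''\parallel v_1$. Applying $u_2^*$ to $\Theta^-$ gives $b_1''\parallel u_1$, a contradiction.

Let the types be $O_1,O_2,O_3$. Either every $\Phi_i$ has at most one term from a cubic orbit, or two of them have none. In both cases Lemmas 5.2 and 5.3 show that the head of $O_i$ is parallel to $d_i$. Renumber so that $\Phi_3$ has no term from a cubic orbit and $\Phi_1$ has at most one. By Lemma 5.2 for $\Phi_3$, the contributions of $O_1,O_2$ to $\Theta^+$ have the factor $v_3$. Hence $p_1\parallel u_1$ in the orbit $O_3$. But Lemma 5.5, for the $d_3^*$-slice of $\Phi_1$, gives $p_1^v\ne0$. \hfill$\square$
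\medskip

{\bf 4. The contributions of a free orbit.} Fix $x,y,z\in M$ and consider the tensors (1). No assumption on length is made in this section. Put $r=\dim\langle x_0,y_0,z_0\rangle$ and
$$U_i=(x_i^u,y_i^u,z_i^u),\quad V_i=(x_i^v,y_i^v,z_i^v),\quad D_i=(d_i^*(x),d_i^*(y),d_i^*(z)).$$
For vectors of $\mathbb C^3$ define
$$\xi*\eta=(\xi_2\eta_3,\ \xi_3\eta_1,\ \xi_1\eta_2),\qquad \tau(\xi,\eta,\zeta)=\xi\cdot(\eta*\zeta),$$
$$\pi_m(\xi)=\xi_1x_m+\xi_2y_m+\xi_3z_m,$$
where the dot is the standard bilinear product. The form $\tau$ is cyclically invariant, and $\xi*\eta-\eta*\xi$ is the vector product $\xi\times\eta$.

These operations give all coefficients of (1). For example, the coefficient of $u_iv_i$ in $\Phi_{i,F}$ is $\pi_0(U_i*V_i)$, and its $d_m$-coordinate is $\tau(D_m,U_i,V_i)$. The coefficients of $u_1v_2$ in $\Theta_F^+$ and $\Theta_F^-$ are $\pi_3(U_1*V_2)$ and $\pi_3(V_2*U_1)$. The coefficient of $u_1v_2u_3$ in $\Theta_F^+$ is $\tau(U_1,V_2,U_3)$.
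\smallskip

{\bf Lemma 7.} {\em Suppose $\Theta^+_F-\Theta^-_F=u_1u_2u_3-v_1v_2v_3$.

1) $\Theta^+_F\ne u_1u_2u_3$. This holds with any bases of the $M_i$ in place of $u_i,v_i$.

2) After applying $\rho$ if necessary, and a diagonal conjugation, we have $V_i=-U_j$ for all $i$. If moreover each $\Phi_i-\Phi_{i,F}$ is a sum of symmetric terms, then $D_i=U_i-U_j$, and so $r=2$.}
\smallskip

{\bf Proof.} The hypothesis says that $\det(U_1,U_2,U_3)=1$, $\det(V_1,V_2,V_3)=-1$, and the six mixed determinants vanish. So the matrix of $V_1,V_2,V_3$ in the basis $U_1,U_2,U_3$ has determinant $-1$, and its principal minors of orders $1$ and $2$ are zero. Hence either $V_i=\mu_iU_j$ for all $i$, or $V_i=\mu_iU_k$ for all $i$, where $\mu_1\mu_2\mu_3=-1$. In both cases $\tau(V_1,V_2,V_3)=-\tau(U_1,U_2,U_3)$, which proves 1).

The map $\rho$ interchanges the two cases, and a diagonal conjugation makes all $\mu_i=-1$. The skew part of $\Phi_i$ then gives $\det(D_m,U_i,U_j)=-d_m^*(h_i)$ for all $i,m$. These equations determine $D_m$. \hfill$\square$
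\smallskip

{\bf Lemma 8.} {\em Let $r=3$ and $\Phi_i=\Phi_{i,F}+ac^2$, where $a\in M_0$, $c\in M_i$. Then $ac^2\ne0$, and after a cyclic shift of $x,y,z$ one of the following holds:}
$$c\parallel x_i\parallel y_i\parallel u_i,\quad z_i^v\ne0,\quad x_0\parallel d_j,\quad y_0\parallel d_k;$$
$$c\parallel x_i\parallel y_i\parallel v_i,\quad z_i^u\ne0,\quad x_0\parallel d_k,\quad y_0\parallel d_j.$$

{\bf Proof.} By Lemma 5.2, $\Phi_{i,F}$ is not decomposable. So $x_i,y_i,z_i$ are nonzero and not all parallel. If $ac^2=0$, take $a=0$ and $c=u_i+v_i$.

As $r=3$, the products $y_iz_i$, $z_ix_i$, $x_iy_i$ lie in $\langle u_iv_i,v_iu_i,c^2\rangle$. So $x_i,y_i,z_i$ are pairwise orthogonal for the form $(p,q)\mapsto(c^v)^2p^uq^u-(c^u)^2p^vq^v$. For a nondegenerate form on a plane this would make them parallel. Hence $c\parallel u_i$ or $c\parallel v_i$, and in particular $ac^2\ne0$. Orthogonality now says that two of $x_i,y_i,z_i$ are parallel to $c$. It remains to compare the coefficients of $u_iv_i$ and $v_iu_i$. \hfill$\square$
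\smallskip

When $r=2$, call $\xi\in\mathbb C^3$ {\em null} if $\pi_0(\xi*\xi)=0$. A vector is {\em axial} if it has at most one nonzero coordinate, and {\em full} if it has no zero coordinate.
\smallskip

{\bf Lemma 9.} {\em Let $r=2$, and let $\xi,\eta$ be null.

1) If $\xi$ is full and $\eta$ is not axial, then $\xi\parallel\eta$.

2) If $\pi_0(\xi*\eta)\ne0$, then one of $\xi,\eta$ is axial. Hence $\xi*\eta$ is axial, and $\pi_0(\xi*\eta)$ is parallel to one of $x_0,y_0,z_0$.

3) If $\Phi_{3,F}=\Phi_3$, then after applying $\rho$ if necessary, and a cyclic shift of $x,y,z$,
\begin{equation}
x_0\parallel d_2,\quad y_0\parallel d_1,\quad x_3\parallel y_3\parallel v_3,\quad z_3^u\ne0,
\end{equation}
and $z_0$ is parallel to neither $d_1$ nor $d_2$ (it may be zero).}
\smallskip

{\bf Proof.} If neither vector is axial, then $\xi*\xi$ and $\eta*\eta$ both span the line $\ker\pi_0$. So either $\xi,\eta$ are full and parallel, or they have the same two nonzero positions. In both cases $\xi*\eta\parallel\xi*\xi$. This proves 1) and 2).

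In 3), $U_3,V_3$ are null, $\pi_0(U_3*V_3)=d_1$ and $\pi_0(V_3*U_3)=d_2$. By 2) we may assume $U_3\parallel(0,0,1)$. Then $d_1=z_3^ux_3^vy_0$ and $d_2=y_3^vz_3^ux_0$. Since $V_3$ is null, $x_3^vy_3^vz_0=-z_3^v(y_3^vx_0+x_3^vy_0)$. \hfill$\square$
\medskip

{\bf 5. The proof of Theorem 1.} By Proposition 6, $\mathcal P$ consists of one $F$-orbit, with contributions (1), and a collection $\mathcal R$ of orbits of total length $\le11$. Terms coming from $\mathcal R$ are called {\em extra}. If $\mathcal R$ has no $O$ or $T$, the hypothesis of Lemma 7 holds. So, by Lemma 7.1,
\begin{equation}\mathcal R\text{ contains an orbit of type }O,\ T\text{ or }K.\end{equation}

{\bf Proposition 10.} {\em $r\le2$.}
\smallskip

{\bf Proof.} Let $r=3$. Then $\Delta_F$ is not a symmetric tensor, so $\mathcal R$ contains $E$ or $J$. By Lemma 8, every $\Phi_i$ has an extra term.

Suppose there is no $O$-orbit. By (8) and Lemma 7.2, $\mathcal R$ is then one of $\{E,K\}$, $\{J,L,K\}$, $\{J,T,K\}$, possibly with one $K_0$ added. In each case $K$ gives the only extra term for two indices, say $1$ and $2$. By Lemma 8, using $\rho$ and a cyclic shift, we may assume $x_0\parallel d_1$, $y_0\parallel d_2$, $z_0\parallel d_3$. The same lemma then gives
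$$c_1\parallel y_1\parallel z_1\parallel u_1,\qquad c_2\parallel z_2\parallel x_2\parallel u_2,\qquad x_1^vy_2^v\ne0.$$
So $F$ and $K$ contribute nothing to the coefficient of $v_1v_2$ in $\Theta^-$. Hence $\mathcal R$ contains $J,T^-,K$. Lemma 8 now applies to $i=3$ as well, so $z_3\ne0$. The coefficient of $v_1v_2$ in $\Theta^+$ is then $x_1^vy_2^vz_3\ne0$, a contradiction.

So we may assume $\mathcal R=\{O_3,J,K_3\}$. By Lemma 8, using $\rho$, we may also assume $x_0\parallel d_1$, $y_0\parallel d_2$, $x_3\parallel y_3\parallel u_3$ and $z_3^v\ne0$. Applying $v_3^*$ to $\Theta^\pm$ gives
\begin{equation} z_3^vx_1y_2+b_3^vp_1q_2=0,\qquad z_3^vy_1x_2+b_3^vq_1p_2=v_1v_2.\end{equation}
If $x_1=0$, then $\Phi_1=x_0y_1z_1+ap_1q_1$, contrary to Lemma 5.2. Similarly $y_2\ne0$. So $b_3^v\ne0$ and $p_1\parallel x_1$. The $d_3^*$-slice of $\Phi_1$ reads
$$d_3^*(z_0)\,x_1y_1+d_3^*(a)\,p_1q_1=v_1u_1,$$
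whence $p_1\parallel x_1\parallel v_1$. Applying $u_1^*$ to the middle factor of $\Phi_1$ gives $y_1^ux_0z_1+z_1^uy_0x_1=d_2v_1$. Thus $z_1\ne0$ and $y_1^u=0$, and the slice shows that $q_1^u\ne0$. Applying $u_1^*$ to the second equation of (9), we get $p_2=0$, contrary to (2). \hfill$\square$
\smallskip

So some nonzero $\lambda\in M_0^*$ vanishes at $x_0,y_0,z_0$. For any such $\lambda$, the $\lambda$-slices of $\Delta$ and of all $\Phi_i$ are supplied by $\mathcal R$ alone. Put $\lambda_i=\lambda(d_i)$.
\smallskip

{\bf Proposition 11.} {\em $\lambda_1\lambda_2\lambda_3=0$.}
\smallskip

{\bf Proof.} Otherwise the four slices have ranks $3,2,2,2$, with sum $9$. An orbit of type $O$, $T$, $L$ supplies at most $2$, $0$, $1$ matrices of rank one, respectively. Any other orbit supplies at most as many as its length. So $\mathcal R$ has no $O$ or $T$, and at most one $L$. By (8) it contains $K$. It has no $E$, for then some $\Phi_i$ would have only one extra term. By Lemma 5.1, $\lambda$ vanishes at two of the $h_i$, so we may take $\lambda$ to be the trace.

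If there is one $K$-orbit, each $\Phi_i$ has exactly two extra terms, and they are symmetric by Lemma 5.4. If there are two $K$-orbits, the rest of $\mathcal R$ must contribute to $\Delta$. Then there is no $L$, and we may assume that $\Phi_1,\Phi_2$ have exactly two extra terms each. In both cases Lemma 7.2 lets us assume $V_i=-U_j$ and $D_i=U_i-U_j$.

Put $\tau_{abc}=\tau(U_a,U_b,U_c)$, so that $\tau_{123}-\tau_{132}=1$. The $d_m$-coordinate of $\pi_0(U_a*U_b)$ is $\tau_{mab}-\tau_{m+1,a,b}$, with indices modulo $3$. Let $N=\sum c_1c_2c_3$, summed over the $K$-orbits. Comparing coefficients in $\Theta_F^++N=u_1u_2u_3$ gives
\begin{equation}
\begin{aligned}
N_{uuu}&=-\tau_{132},& N_{vuu}&=\tau_{223},& N_{uvu}&=\tau_{133},& N_{uuv}&=\tau_{112},\\
N_{vvv}&=\tau_{123},& N_{uvv}&=-\tau_{113},& N_{vuv}&=-\tau_{122},& N_{vvu}&=-\tau_{233}.
\end{aligned}
\end{equation}
If $\Phi_i$ has exactly two extra terms, then by Lemma 5.4 they are
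$$(f_i+g_i)(u_i+t_iv_i)^2/(2t_i),\qquad -(f_i-g_i)(u_i-t_iv_i)^2/(2t_i),$$
where $f_i,g_i\in M_0$ have traces $1$ and $0$. We take the first term from the first $K$-orbit. The coefficients of $u_iu_i$, $v_iv_i$, $u_iv_i$ in $\Phi_i$ give
\begin{equation}
\pi_0(U_i*U_i)=-g_i/t_i,\quad \pi_0(U_j*U_j)=-t_ig_i,\quad \pi_0(U_i*U_j)=f_i-d_j.
\end{equation}

{\em One $K$-orbit.} Here $N=\nu\prod_i(u_i+t_iv_i)$ for a scalar $\nu$. Put $t=t_1t_2t_3$. By (10),
$$\nu(1+t)=1,\qquad \tau_{iij}=\nu t_k,\qquad \tau_{ijj}=-\nu t_kt_i.$$
The first two equations of (11) give $d_j^*(g_i)=-\nu(t_kt_i+t)$ and $d_k^*(g_i)=-\nu(1+t_k)$. As $g_i$ is traceless,
$$d_i^*(g_i)=\nu(1+t+t_k+t_kt_i).$$
Also $g_j=t_it_jg_i$ by (11), while $d_i^*(g_j)=-\nu(1+t_i)$. Comparing these, we find $(1+t)(1+t_i+t_it_j)=0$. So $1+t_i+t_it_j=0$ for all $i$. Multiply this by $t_k$ and use $1+t_k+t_kt_i=0$; it follows that $t=1$ and $\nu=1/2$. Therefore
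$$d_i^*(g_i)=\tfrac12,\qquad d_i^*(f_i)=\tau_{iij}-\tau_{ijj}=\nu(t_k+t_kt_i)=-\tfrac12.$$
But $f_i+g_i=c_0/{\rm tr}\,c_0$ for every $i$. So all coordinates of this matrix of trace $1$ vanish, a contradiction.

{\em Two $K$-orbits.} Here $f_1=f_2$ and $g_1=g_2$; write $g$ for the latter. For some $w,w'\in M_3$,
$$N=(u_1+t_1v_1)(u_2+t_2v_2)w+(u_1-t_1v_1)(u_2-t_2v_2)w'.$$
With $s=t_1t_2$, (10) gives
\begin{equation}
\tau_{233}=s\tau_{132},\quad \tau_{123}=s\tau_{112},\quad t_2\tau_{223}=t_1\tau_{133},\quad t_2\tau_{122}=t_1\tau_{113}.
\end{equation}
By (11), $(s-1)g=0$, and the number $e=\tau_{223}-\tau_{122}$ equals $-t_1d_3^*(g)$. Also $\pi_0(U_1*U_2)-\pi_0(U_2*U_3)=d_3-d_2$. The first two coordinates of this equation are
$$\tau_{112}=\tau_{123}-e,\qquad \tau_{233}=\tau_{132}+e.$$
If $s\ne1$, then $e=0$, and (12) gives $\tau_{123}=\tau_{132}=0$, which is false. So $s=1$. Then (12) gives $e=0$, $\tau_{133}=\tau_{113}$ and $\tau_{112}-\tau_{233}=1$. On the other hand, by (11),
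$$\tau_{112}-\tau_{113}=-t_2d_2^*(g),\qquad \tau_{133}-\tau_{233}=-t_2d_1^*(g).$$
Adding these, we get $1=t_2d_3^*(g)=0$. \hfill$\square$
\smallskip

After renumbering, either $\lambda_1\lambda_2\ne0=\lambda_3$ or $\lambda_1=\lambda_2=0$. In both cases the $\lambda$-slices of $\Phi_1$ and $\Phi_2$ are not symmetric. So each of $\Phi_1,\Phi_2$ has an extra term from a noncubic orbit. By (8), up to interchanging $1$ and $2$, $\mathcal R$ contains one of
\begin{equation}\{O_3\},\qquad\{L_1,O_1\},\qquad\{L_1,L_2,T\},\qquad\{L_1,L_2,K\}.\end{equation}
The rest of $\mathcal R$ has length at most $5,2,2,1$, respectively.
\smallskip

{\bf Proposition 12.} {\em The case $\lambda_1\lambda_2\ne0=\lambda_3$ does not occur.}
\smallskip

{\bf Proof.} The $\lambda$-slices of $\Delta$ and $\Phi_3$ have rank $2$. By (13), $\mathcal R$ consists of $O_3$, two orbits $K_3$, and possibly $K_0$. Scale the head of $O_3$ so that $\lambda(a)=\lambda_1$. The slice of $\Phi_3$ is symmetric, so $\lambda_1=\lambda_2$. The other two slices give $p_1q_1=u_1v_1$ and $p_2q_2=v_2u_2$. Thus
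$$\Phi_{1,F}=(d_2-a)u_1v_1+d_3v_1u_1,\qquad \Phi_{2,F}=d_3u_2v_2+(d_1-a)v_2u_2,$$
$$\Theta_F^+=u_1u_2w,\qquad \Theta_F^-=v_1v_2w',$$
where $w\in u_3+\langle b_3\rangle$ and $w'\in v_3+\langle b_3\rangle$ are not both zero. The first line shows that $P_i=\langle U_i,V_i\rangle$ is a plane for $i=1,2$.

By Lemma 7.1, $w,w'$ are dependent, so some nonzero $\xi\in M_3^*$ vanishes at both. By Lemma 5.1, $x_3,y_3,z_3$ span $M_3$. So $\zeta=(\xi(x_3),\xi(y_3),\xi(z_3))\ne0$, and $\det(P_1,P_2,\zeta)=0$. This forces $P_1=P_2$.

On this plane, $(\eta,\eta')\mapsto\pi_3(\eta*\eta')$ is a nonzero bilinear map. Its left kernel contains $V_1,U_2$, and its right kernel contains $V_2,U_1$. Hence $U_2=\alpha V_1$ and $V_2=\beta U_1$ for some scalars $\alpha,\beta$. Comparing $\Phi_{1,F}$ with $\Phi_{2,F}$, we get $d_3=\alpha\beta d_3$ and $d_1-a=\alpha\beta(d_2-a)$. So $d_1=d_2$, a contradiction. \hfill$\square$
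\smallskip

Thus every nonzero $\lambda$ vanishing at $x_0,y_0,z_0$ has exactly one nonzero coordinate. So $r=2$, and from now on
$$\langle x_0,y_0,z_0\rangle=\langle d_1,d_2\rangle,\qquad\lambda=d_3^*.$$
The $\lambda$-slices of $\Delta,\Phi_1,\Phi_2,\Phi_3$ are $d_3^2$, $v_1u_1$, $u_2v_2$, $0$.

Call the index $3$ {\em clean} if $\Phi_3$ has no extra term. Call $i\in\{1,2\}$ clean if $\Phi_i$ has exactly one; that term then has the form $av_1u_1$ or $au_2v_2$, respectively. For a clean index $i$ the vectors $U_i,V_i$ are null, and according as $i=1,2,3$ we have
\begin{equation}\pi_0(U_1*V_1)=d_2,\qquad \pi_0(V_2*U_2)=d_1,\qquad \pi_0(U_3*V_3)=d_1.\end{equation}
By Lemma 9.2, one of $x_0,y_0,z_0$ is then parallel to $d_1$ or $d_2$, so $\Delta_F\ne d_1^3+d_2^3$. If $\mathcal R$ contributes a single cube to $\Delta$, the $\lambda$-slice shows that this cube is $d_3^3$. Consequently,
\begin{equation}\text{if some index is clean, the contribution of $\mathcal R$ to $\Delta$ is not a cube.}\end{equation}

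We now go through (13). With $\{L_1,O_1\}$, the head of $O_1$ has $\lambda(a)\ne0$, so the slice of $\Phi_3$ requires an orbit $K_3$. This contradicts (15). If $\mathcal R$ contains $\{O_3,T\}$, $\{O_3,L\}$ or $\{L_1,L_2,T\}$, then by (15) its other orbits are two $K_0$. Up to interchanging $1$ and $2$, four cases are left.
\begin{itemize}
\item[(a)] $\mathcal R$ contains $O_3$ but no $T$ or $K$, and $2$ is clean. Moreover, either $3$ is clean, or $\Phi_1$ has at most one extra term besides that of $O_3$, and this term is symmetric.
\item[(b)] $\mathcal R$ consists of $O_3,K_1,K_2$, and possibly $K_0$.
\item[(c)] $\mathcal R$ consists of $T$, two $K_0$, and either $O_3$ or $L_1,L_2$.
\item[(d)] $\mathcal R$ consists of $K$, possibly $K_0$, and either $O_3$ or $L_1,L_2$.
\end{itemize}

{\bf Proposition 13.} {\em Cases (a), (b), (c) do not occur.}
\smallskip

{\bf Proof.} (a) We have $p_2\parallel u_2$, $q_2\parallel v_2$, and may take $\lambda(a)=1$. By Lemma 9.2, using $\rho$ and a cyclic shift, assume $V_2\parallel(0,0,1)$. Then (14) gives $y_0\parallel d_1$ and $x_2^u\ne0$. Applying $v_2^*$ to $\Theta^-$ and $\Theta^+$, we get
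$$z_2^vx_1y_3=v_1v_3,\qquad z_2^vy_1x_3+q_2^vp_1b_3=0.$$
So $x_1\parallel v_1$, $y_3\parallel v_3$ and $y_1\parallel p_1$. The coefficient of $u_1u_2u_3$ in $\Theta^+$ now gives $y_1^uz_2^ux_3^u=1$. The null vector $U_2$ thus has nonzero first and third coordinates. As $y_0\ne0$, it is full. Hence $x_0,y_0,z_0$ are pairwise independent.

Suppose $3$ is clean. Then $U_3=(x_3^u,0,z_3^u)$ is null, so $U_3\parallel(1,0,0)$ by Lemma 9.1. Now (14) gives $z_0\parallel d_1\parallel y_0$, a contradiction.

Otherwise, apply Lemma 5.5 to the $\lambda$-slice of $\Phi_1$. Since $p_1^u\ne0$, a symmetric extra term $c_0c_1^2$ is present, $c_1\parallel q_1\parallel u_1$, and $p_1^vq_1^u=1$. The coefficients of $v_1u_1$ in $\Phi_1$ and of $u_2v_2$ in $\Phi_2$ give
$$y_1^vz_1^u\,x_0+x_1^vy_1^u\,z_0=d_3-a=y_2^uz_2^v\,x_0.$$
As $x_1^vy_1^u\ne0$, the vectors $x_0,z_0$ are dependent, a contradiction.
\smallskip

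(b) The index $3$ is clean, so we may assume (7). Applying $u_3^*$ to $\Theta^\pm$ gives
$$z_3^ux_1y_2+b_3^up_1q_2=u_1u_2,\qquad z_3^uy_1x_2+b_3^uq_1p_2=0.$$
Lemma 5.5, for the $\lambda$-slices of $\Phi_1,\Phi_2$, gives $p_1^vq_2^v\ne0$. So $b_3^u=0$, $x_1\parallel u_1$, $y_2\parallel u_2$ and $y_1x_2=0$. The coefficient of $v_1v_2v_3$ in $\Theta^-$ now gives $q_1^vp_2^v\ne0$. By Lemma 5.5 again, $p_1\parallel c_1\parallel v_1$ and $q_2\parallel c_2'\parallel v_2$, where $c,c'$ belong to $K_1,K_2$. Applying $v_3^*$ to $\Theta^+$, we get
$$z_3^vx_1y_2+x_3^vy_1z_2+y_3^vz_1x_2+b_3^vp_1q_2=0.$$
The first summand lies in $\langle u_1u_2\rangle$, the last is parallel to $v_1v_2$, and one of the middle two is zero. So the other middle summand is parallel to $v_1v_2$.

If $y_1=0$, then $z_1\parallel v_1$, and all nonzero terms of $\Phi_1$ have middle factor parallel to $v_1$. If $x_2=0$, then $z_2\parallel v_2$, and all nonzero terms of $\Phi_2$ have last factor parallel to $v_2$. Both are impossible.
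\smallskip

(c) All indices are clean. Assume (7). By Lemma 9 and (14), $y_1^uz_1^v\ne0$ and $z_2^vx_2^u\ne0$. Also $z_0\ne0$, since $\Delta$ is not a sum of two cubes. If $O_3$ is present, its contributions to $\Theta^+$ and $\Theta^-$ lie in $v_1v_2M_3$ and $u_1u_2M_3$.

Let the $T$-orbit be $T^+$. Applying $u_3^*$ to $\Theta^-$ gives $y_1\parallel u_1$ and $x_2\parallel u_2$. As $V_1,V_2$ are null, it follows that $x_1^v=y_2^v=0$. Then $v_1v_2v_3$ does not occur in $\Theta^-$, a contradiction.

Let the $T$-orbit be $T^-$. Applying $u_3^*$ to $\Theta^+$ gives $x_1\parallel u_1$ and $y_2\parallel u_2$. So the null vectors $U_1,U_2,V_3$ have nonzero first and second coordinates. As $z_0\ne0$, they are full, hence parallel. Then the coefficient $\tau(U_1,U_2,V_3)$ of $u_1u_2v_3$ in $\Theta^+$ is nonzero, a contradiction. \hfill$\square$
\smallskip

{\bf Proposition 14.} {\em Case (d) does not occur.}
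\smallskip

{\bf Proof.} Let $c$ be the vector of the $K$-orbit. The $\lambda$-slices of $\Phi_3$ and $\Delta$ give $\lambda(c_0)=0$ and $\Delta_F+c_0^3=d_1^3+d_2^3$. By Lemma 9.3, this implies $c_0\ne0$. The noncubic orbits of $\mathcal R$ contribute
$$av_1u_1,\qquad a'u_2v_2,\qquad v_1v_2b,\qquad u_1u_2b'$$
to $\Phi_1,\Phi_2,\Theta^+,\Theta^-$. For $O_3$ we have $a=a'$ and $b\parallel b'$. For $L_1,L_2$ we have $b=b'=0$.

We treat $F$ and $K$ together. Append the corresponding coordinate of $c$ to each of $U_i,V_i,D_i$. Give $\xi*\eta$ the fourth coordinate $\xi_4\eta_4$, add $\xi_4c_m$ to $\pi_m(\xi)$, and define $\tau$ on $\mathbb C^4$ as before. Then $\pi_0(U_i*U_i)=\pi_0(V_i*V_i)=0$ for all $i$. The map $\pi_3$ vanishes at $U_1*V_2$, $V_2*U_1$, $V_1*U_2$, $U_2*V_1$, and
$$\pi_3(U_1*U_2)=u_3,\quad \pi_3(U_2*U_1)=-b',\quad \pi_3(V_2*V_1)=v_3,\quad \pi_3(V_1*V_2)=-b.$$

{\em Step 1: we may assume $V_1=U_2$.} Let a bar denote the first three coordinates. By Lemma 5.1, $x_3,y_3,z_3$ span $M_3$, so the kernel of $\pi_3$ on $\mathbb C^3$ is a line. It contains $\bar U_1\times\bar V_2$ and $\bar V_1\times\bar U_2$. If both were nonzero, the four barred vectors would lie in one plane, and all their vector products would lie in this kernel. Then $u_3+b'=v_3+b=0$, although $b,b'$ are dependent. So, using $\rho$, assume that $\bar V_1,\bar U_2$ are dependent.

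We have $V_1,U_2\ne0$, since $\pi_0(U_1*V_1)=d_2$ and $\pi_0(V_2*U_2)=d_1$. Both vectors satisfy $\pi_0(\bar\xi*\bar\xi)=-\xi_4^2c_0$. Hence $\bar V_1,\bar U_2\ne0$, and if $\bar V_1=\mu\bar U_2$, then $c_1^v=\pm\mu c_2^u$. Replacing $c$ by a $C$-conjugate, we get $V_1=\mu U_2$. A diagonal conjugation makes $\mu=1$.

Put $s=V_1=U_2$, $r_1=V_2$, $r_2=U_1$, $W=\langle s,r_1,r_2\rangle$ and $\pi=\pi_0+\pi_3$. Then
\begin{equation}
\begin{gathered}
\pi(s*s)=0,\qquad \pi(r_1*s)=d_1+v_3,\qquad \pi(r_2*s)=d_2+u_3,\\
\pi(s*r_1)=d_3-a'-b,\qquad \pi(s*r_2)=d_3-a-b'.
\end{gathered}
\end{equation}
As $r_1*s$ and $r_2*s$ are independent, $s$ is not axial, so $s*s\ne0$. Thus $W*s$ and $W$ have dimension $3$.

{\em Step 2: a linear relation.} By (16), $D_1-V_3$ and $D_2-U_3$ are orthogonal to $W*s$, so they are dependent. Write the relation as
$$f=\alpha D_1+\alpha'D_2=\alpha V_3+\alpha'U_3,\qquad(\alpha,\alpha')\ne(0,0).$$
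Computing $\pi_0(f*f)$ from $\Delta$ and from $\Phi_3$ gives $\alpha^2d_1+\alpha'^2d_2=\alpha\alpha'(d_1+d_2)$. So we may take $f=D_1+D_2=U_3+V_3$.

Put $\beta(\xi,\eta)=\tau(f,\xi,\eta)$, and rename $D_1,U_3,V_3,D_2$ as $X_{11},X_{12},X_{21},X_{22}$. The equations for $\Delta$ and $\Phi_3$ show that $\beta(X_{lm},X_{l'm'})$ is $1$ if $m=l'$ and $0$ otherwise. Here we use $f=U_3+V_3$ when exactly one argument is a $D_m$, and $f=D_1+D_2$ in the other cases.

Let $\varphi=D_1-V_3$ and $\psi=D_1-U_3$. Then $\beta(\varphi,X_{lm})=\beta(X_{lm},\psi)=0$ for all $l,m$, and
$$\beta(f,f)=\beta(\psi,\varphi)=2,\qquad\beta(f,\varphi)=0.$$
So $f,\varphi,\psi$ are independent, and $\pi$ has rank $3$. Since $X_{lm}\cdot(f*\varphi)=\beta(\varphi,X_{lm})=0$, we have
\begin{equation} f*\varphi\in\ker\pi=\langle s*s\rangle.\end{equation}

{\em Step 3: $s$ is full.} As $\dim W*s=3$, at most one coordinate of $s$ vanishes. Recall that $\varphi$ is orthogonal to $W*s$. If $s_4=0$, then $\varphi\parallel(0,0,0,1)$. This gives $\beta(\psi,\varphi)=\beta(\varphi,\psi)$, that is, $2=0$. If another coordinate vanishes, say $s_3=0$, then $\varphi\parallel(1,0,0,0)$ and $s*s=(0,0,s_1s_2,s_4^2)$. By (17), $f_3=0$. Since $f\cdot(s*s)=0$, also $f_4=0$. Then $\beta(f,f)=3f_1f_2f_3+f_4^3=0$, which is false.

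{\em Step 4: the contradiction.} By (16) and the two expressions for $f$,
$$\beta(s,r_1)={\rm tr}(d_3-a')=-b^u-b^v,\qquad \beta(s,r_2)={\rm tr}(d_3-a)=-b'^u-b'^v.$$
For $L_1,L_2$ both numbers are zero. For $O_3$ they are equal. If they were nonzero, then $b=b'$, and so $s*(r_1-r_2)\in\langle s*s\rangle$. As $s$ is full, this contradicts $\dim W=3$. Hence $\beta(s,W)=0$ in both cases.

Also $\beta(r_l,r_m)=0$ for $l,m\in\{1,2\}$: use $f=D_1+D_2$ if $l=m$, and $f=U_3+V_3$ if not. So $\beta(W,\langle r_1,r_2\rangle)=0$, and $\beta$ is degenerate on $\mathbb C^4$. This means that $f$ has a zero coordinate, and then so does $f*\varphi$. As $s*s$ is full, (17) gives
$$f*\varphi=(f_2\varphi_3,\ f_3\varphi_1,\ f_1\varphi_2,\ f_4\varphi_4)=0.$$
On the other hand, the nonzero vectors $f*s$ and $s*\varphi$ are both orthogonal to $W$, so they are parallel. Hence $f_2,f_3,f_1,f_4$ vanish exactly when $\varphi_3,\varphi_1,\varphi_2,\varphi_4$, respectively, do. It follows that $f=0$, a contradiction. \hfill$\square$
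\smallskip

All cases have been excluded, and Theorem 1 is proved.
\medskip

{\bf 6. The proofs of Corollary 2 and Theorem 3.}
\smallskip

{\bf Proof of Corollary 2.} 1) The element $g$ lies in the wreath product $PGL(3,\mathbb C)\wr\langle\sigma\rangle$. So $g$ or $g^{-1}$ is conjugate to some $(a,1,1)\sigma$. The cube of this element is $(a,a,a)$, whence $a=1$. Thus we may assume $g=\sigma$. The centralizer of $\sigma$ in $\Gamma$ is $\{(a,a,a)\}\times\langle\sigma\rangle$. A subgroup $Z_2\times Z_2$ of $PGL(3,\mathbb C)$ lifts isomorphically to $SL(3,\mathbb C)$, because the centre has odd order. It is diagonalizable, hence conjugate to $C$. Now apply Theorem 1.

2) A noncyclic $2$-subgroup of $S_4$ contains $Z_2\times Z_2$, so 1) applies. Conversely, [7, \S2.1] gives a decomposition of length $23$ invariant under $\sigma$ and under conjugation by a matrix $a_0$ with eigenvalues $-1,\pm\sqrt{-1}$. Every element of $A$ of order $4$ or $2$ is conjugate in $GL(3,\mathbb C)$ to $-a_0$ or $a_0^2$, respectively. \hfill$\square$
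\smallskip

{\bf Proof of Theorem 3.} The standard decomposition is $G$-invariant and has length $27$. Suppose there is an $(A'\times B)$-invariant decomposition of length $\le26$, and divide it into $H$-orbits. We do not assume (2) here.

Let $\gamma\in A'$ be a cyclic permutation matrix. It shifts the indices, so the orbits of types $E_i$, $O_i$, $L_i$, $K_i$ come in triples, of total lengths $18,18,9,6$. Because of $\rho$, the orbits $T^\pm$ come in pairs.

If the orbit of $w=xyz$ is preserved by $\rho$, then two of the subspaces $\langle x_0\rangle,\langle y_0\rangle,\langle z_0\rangle$ coincide. We claim that if it is also preserved by $\gamma$, then $x_0,y_0,z_0$ lie on one eigenline of $\gamma$. Write $\gamma w=hw$ with $h\in H$. If $h\notin C$, then $\gamma$ permutes the three subspaces cyclically, so they all coincide. If $h\in C$, then $\gamma$ multiplies $x_0,y_0,z_0$ by scalars with product $1$. If the two coinciding subspaces are zero, the claim is clear. Otherwise two of these scalars are the same cube root of $1$, and so is the third. As $\gamma$ has simple spectrum on $M_0$, the claim follows.

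There are at most two $F$-orbits, so $\gamma$ preserves each of them.

{\em Two $F$-orbits.} Any other orbits are of type $K_0$. The heads of the terms of $\Phi_1,\Phi_2,\Phi_3$ span $M_0$, so by the claim $\rho$ interchanges the two $F$-orbits. On $M_0M_iM_i$, $\rho$ preserves the coefficients of $u_iv_i$ and $v_iu_i$, and interchanges those of $u_iu_i$ and $v_iv_i$. So for the first orbit these coefficients are $d_j/2$, $d_k/2$, and two vectors with sum zero. Hence $r=3$, and $x_i,y_i,z_i$ are nonzero and not all parallel. They are also pairwise orthogonal for the form $p^uq^u+p^vq^v$, which is impossible in a plane.

{\em One $F$-orbit.} No $h_i$ is an eigenvector of $\gamma$. By the claim and Lemma 5.1, there are orbits $L_1,L_2,L_3$. This leaves length $\le5$, so there is no $O$ or $T$. By Lemma 7.1 there is an orbit $K$, and at most one $K_0$ remains. Since $r\le1$, $\Delta_F$ is a cube. So $\Delta$ is a sum of at most three $\gamma$-invariant cubes, contrary to Lemma 5.6.

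{\em No $F$-orbit, but orbits $O_1,O_2,O_3$.} The rest has length $\le8$ and supplies $\Delta$. So it contains no $E,L,T$, and gives each $\Phi_i$ at most one term. By Lemmas 5.2 and 5.3, the head of $O_i$ is parallel to $d_i$. Each $O_i$ is preserved by $\rho$, so its terms have equal coefficients at $uu$ and $vv$. By Lemma 5.5 these terms are $d_iv_ju_j$ and $d_iu_kv_k$. Thus the contributions of $O_i$ to $\Theta^+$ and $\Theta^-$ lie in $M_iv_jv_k$ and $M_iu_ju_k$. Hence there is a $K$-orbit, necessarily only one. Its tensor $c_1c_2c_3$ has coefficients $1,1,0$ at $u_1u_2u_3$, $v_1v_2v_3$, $u_1u_2v_3$. No decomposable tensor has this property.

{\em No $F$- or $O$-orbit.} The argument for (3) gives a pair $T^\pm$, which leaves length $\le20$. If there are $E$-orbits, then $E_3$ alone supplies $\Phi_3$. It is preserved by $\rho$, so two of $\langle x_0\rangle,\langle y_0\rangle,\langle z_0\rangle$ coincide and $r=2$. This contradicts Lemma 9.3.

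So by Lemma 5.1 there is a triple of $L$-orbits, and by Lemma 5.6 there is only one. By Lemma 5.2, each $\Phi_i$ has at least two nonzero terms from cubic orbits. As only length $11$ remains, it has exactly two, and at least one comes from an orbit $K$. By Lemma 5.3, the nonzero head $c_0$ of this orbit lies in all three planes $\langle d_j,d_k\rangle$. This contradiction proves Theorem 3. \hfill$\square$

\begin{center}\textbf{References}\end{center}

1. Burichenko V.P., Non-existence of a short algorithm for multiplication of $3\times3$ matrices with group $S_4\times S_3$ // arXiv: 2211.03404, 2022.

2. Burichenko V.P., Non-existence of a short algorithm for multiplication of $3\times3$ matrices with group $S_4\times S_3$, II // arXiv: 2211.04032, 2022.

3. Laderman J.D., A noncommutative algorithm for multiplying $3\times3$ matrices using 23 multiplications // Bull. Amer. Math. Soc., 82 (1976), 126--128.

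4. de Groote H.F., On varieties of optimal algorithms for the computation of bilinear mappings. I. The isotropy group of a bilinear mapping // Theor. Comput. Sci., 7 (1978), 1--24.

5. Burichenko V.P., The isotropy group of the matrix multiplication tensor // Proceedings of the Institute of Mathematics, 24:2 (2016), 106--118. See also arXiv: 2210.16565.

6. Burichenko V.P., Symmetries of matrix multiplication algorithms. I // arXiv: 1508.01110, 2015.

7. Ballard G., Ikenmeyer C., Landsberg J.M., Ryder N., The geometry of rank decompositions of matrix multiplication II: $3\times3$ matrices // J. Pure Appl. Algebra, 223:8 (2019), 3205--3224. See also arXiv: 1801.00843.

8. Grochow J.A., Moore C., Matrix multiplication algorithms from group orbits // arXiv: 1612.01527, 2016.

9. Yang J., Ruling out low-rank matrix multiplication tensor decompositions with symmetries via SAT // arXiv: 2402.01011, 2024.

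\end{document}
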